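# Critical Dimensions for Discretized Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonhomme, Lamadon and Manresa propose to group individuals by kmeans, to choose the number of groups by comparing the kmeans objective with the noise in the moments, and to remove the resulting bias by half-panel jackknife. Their theory justifies the last step only when the approximation error is negligible, which their default rule does not ensure. We determine how far it extends. We derive the exact $1/T$ bias under the rule, in regular models that are concave in the individual effects, when heterogeneity has a density in dimension $d$ and $d$ moments are used. If $N/T$ has a finite positive limit, the procedure is valid for $d\neq 2$. For $d=2$, its coverage can be arbitrarily close to zero, and no jackknife that splits only the time dimension removes the bias in all such models. We characterize the split-panel jackknives that do; one of them halves both dimensions of the panel. Finally, in a regression with finitely many types, the default rule selects one group too many with probability tending to one half, and nominal 95% intervals can have asymptotic coverage below 40%.

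**JEL codes:** C23, C38.

**Keywords:** Panel data, grouped fixed-effects, kmeans clustering, incidental parameters, jackknife.

## 1 Introduction

Discrete types are a convenient way to account for unobserved heterogeneity, even when the population is not discrete. Bonhomme, Lamadon and Manresa (2017, hereafter BLM) turn this idea into a general method for panels with $N$ individuals and $T$ periods. Individuals are grouped by applying kmeans to a vector of individual moments, and the model is estimated with one effect per group. The number of groups $\widehat K$ is the smallest that brings the kmeans objective below $\xi$ times the sampling variance of the moments, with $\xi=1$ as the default. BLM show that the estimator has a bias of order at most $1/T$, and they recommend removing it with the half-panel jackknife of Dhaene and Jochmans (2015).

The jackknife needs more than a bound. The bias must equal $C/T+o_p(1/T)$, with the same constant $C$ in the full panel and in its halves. BLM establish this when the approximation error is $o(1/T)$ and $K/N$ tends to zero. With $d$-dimensional heterogeneity, this means $T^{d/2}\ll K\ll N$. That range excludes every fixed $\xi$. In the asymptotics used for inference, where $N$ and $T$ are of the same order, it is empty for $d\geq 2$. The published version of the paper has the same restrictions, and leaves the validity of the jackknife for other choices of $K$ as an open question (Bonhomme, Lamadon and Manresa, 2022; see footnote 15 of the arXiv version).

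In this paper we answer that question for the data-driven rule with fixed $\xi$. We consider smooth likelihood models that are concave in the individual effects. We assume that types have a positive density on a compact subset of $\mathbb R^d$, that $d$ moments are used, and that the noise in the moments satisfies local regularity conditions.

Our first result is the exact $1/T$ bias. Its constant depends on the limit of $N/T^{d/2}$, which measures how many individuals lie within sampling error of one another. When $N/T$ has a finite positive limit, there are three cases.

| Dimension | Limit of $\widehat K/N$ | Half-panel jackknife |
|---|---|---|
| $d=1$ | $0$ | valid for every $\xi$ |
| $d=2$ | strictly between $0$ and $1$ | invalid in some models, for every $\xi$ |
| $d\geq 3$ | $1$ | valid for every $\xi$ |

In dimension two the bias constant is a function of $N/T$, and halving the panel changes that ratio.

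Our second result shows that this cannot be repaired by using other weights or more time splits. In dimension two, a split-panel jackknife removes the $1/T$ bias in all models if and only if the subpanels of each shape cancel one another's bias. A Gaussian regression with a randomly assigned covariate defeats every other scheme. The condition rules out all jackknives that keep the whole cross-section. It is met by cutting the panel into four quarters, which gives valid inference in every dimension $d\geq 1$.

Our third result concerns finitely many types, the setting most favorable to grouping. In the same regression, the default threshold $\xi=1$ coincides with the limit of the scaled kmeans objective at the true number of groups. Whether a spurious group is added is then decided by sampling noise, and so is the bias. The jackknife estimator converges to a mixture of five normal distributions, and the coverage of a nominal 95% interval can fall below 40%. Any $\xi>1$ avoids this problem.

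**Related literature and outline.** The closest result is Corollary 2 of BLM, whose bias term is one of the two terms in our formula when $N/T^{d/2}$ diverges. Like them, we compare concentrated likelihoods, following Arellano and Hahn (2007). Pigini, Pionati and Valentini (2025) apply the half-panel jackknife to grouped binary choice models, relying on the published form of that corollary. Beyhum and Mugnier (2025) use the same selection rule in a linear model with two-way heterogeneity, where an orthogonal moment makes the discretization error negligible. Higgins (2026) gives a general theory of jackknife inference when subsample biases are known linear combinations of finitely many unknown terms. Hahn and Moon (2010) and Bonhomme and Manresa (2015) study discrete populations.

Our analysis of kmeans borrows several ideas. The exponent $d/(d+2)$ that appears when groups are large is classical (Zador, 1982; Bucklew, 1984), as is localization by placing extra centers on the faces of cubes (Graf and Luschgy, 2000). We use a Lagrangian formulation, as do Gray, Linder and Li (2002), and subadditivity, as does Steele (1981). Zamir and Feder (1996) used linear deformations to show that optimal lattice quantizers have isotropic errors; see also Agrell and Allen (2023). We apply such deformations locally to the sample problem, where groups may be small.

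Section 2 describes the estimator, and Section 3 derives its bias. Section 4 studies the jackknife, Section 5 treats discrete heterogeneity, and Section 6 concludes. Proofs are in Appendix A.

## 2 Grouped fixed-effects with a data-driven number of groups

Individuals are i.i.d. Let $\ell_i(\alpha,\theta)$ be the log-likelihood of individual $i$ divided by $T$, where $\alpha$ is an individual effect and $\theta$ is a common parameter with true value $\theta_0$. Let $h_i\in\mathbb R^d$ be a vector of individual moments, with probability limit $\zeta_i$ as $T$ grows. Under BLM's injectivity condition, $\zeta_i$ determines all individual effects, so we call it the *type* of $i$.

The kmeans objective and the number of groups are

$$\widehat Q(K)=\min_{\widetilde h,\ k_1,\dots,k_N\in\{1,\dots,K\}}\ \frac1N\sum_{i=1}^N\big\|h_i-\widetilde h(k_i)\big\|^2,\qquad \widehat K=\min\Big\{K:\ \widehat Q(K)\leq \xi\,\frac{\widehat V_h}{T}\Big\}.\tag{1}$$

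Here $\xi>0$ is fixed and $\widehat V_h$ estimates $V_h=\lim T\,\mathbb E\|h_i-\zeta_i\|^2$. We write $v=\xi V_h$. As in BLM we study the global minimum in (1). Ties are broken by a rule that depends only on $K$ and the $h_i$.

Let $\widehat P$ be the optimal partition with $\widehat K$ groups. We denote by $G_i$ the group of $i$, by $n_i$ its size, and by $c_i$ the mean of the $h_j$ over it. The grouped fixed-effects estimator $\widehat\theta$ maximizes $\sum_i\ell_i(\alpha_{G_i},\theta)$ over $\theta$ and the group effects. The fixed-effects estimator $\widehat\theta^{FE}$ corresponds to groups of size one.

**Example 1: Gaussian regression.** Let

$$Y_{it}=\theta_0X_{it}+\alpha_{i0}+U_{it}\in\mathbb R^d,\tag{2}$$

where $\theta_0$ is a scalar, and all $X_{it}$ and $U_{it}$ are independent $\mathcal N(0,I_d)$ vectors, independent of the $\alpha_{i0}$. The covariate carries no information on the type, so we classify on $h_i=\overline Y_i$, and $\zeta_i=\alpha_{i0}$. We take $\ell_i=-\frac1{2T}\sum_t\|Y_{it}-\theta X_{it}-\alpha\|^2$ and, following BLM, $\widehat V_h=\frac1{NT}\sum_{i,t}\|Y_{it}-\overline Y_i\|^2$.

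## 3 Asymptotic properties

In this section $N$ and $T$ tend to infinity with $T=O(N)$ and

$$\rho_N=N/T^{d/2}\ \to\ \rho\in[0,\infty].$$

### 3.1 Classification step

**Assumption 1.** *(moments)*

*(i) $\zeta_i$ has a density $f$ that is continuous and positive on a compact set $\mathcal X\subset\mathbb R^d$, and zero outside it. $\mathcal X$ is the closure of its interior, and its boundary has measure zero. If $0<\rho<\infty$, every level set of $f$ in $\mathcal X$ has measure zero.*

*(ii) $T\|h_i-\zeta_i\|^2$ is uniformly integrable, $\max_i\|h_i-\zeta_i\|=o_p(1)$, and $\widehat V_h\overset{p}{\to}V_h>0$.*

*(iii) There are i.i.d. vectors $\widetilde h_i$, whose law converges in total variation to that of $\zeta_i$, and constants $\epsilon_T\to0$ such that $\|\widetilde h_i-h_i\|\leq\epsilon_T/\sqrt T$.*

With continuous moments one takes $\widetilde h_i=h_i$. The perturbation leaves room for discrete-valued moments. Integrals involving $f$ are over $\mathcal X$.

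When $0<\rho<\infty$, the moments look locally like a Poisson process. Let $\mathcal P$ be a Poisson process of unit intensity on $\mathbb R^d$. Define the cost per point of clustering it, when each group has price $p$, as

$$\psi(p)=\lim_{L\to\infty}L^{-d}\ \mathbb E\min_{\mathcal C}\Big\{\sum_{y\in\mathcal P\cap[0,L)^d}\ \min_{c\in\mathcal C}\|y-c\|^2+p\,|\mathcal C|\Big\},\tag{3}$$

where $\mathcal C$ ranges over nonempty finite sets. Let $\psi'$ be the right derivative and $D(p)=\psi(p)-p\psi'(p)$. These represent the number of groups per point and the squared error per point.

**Lemma 1.** *The limit (3) exists, $\psi$ is concave, and $0\leq\psi'\leq1$. The function $D$ is nondecreasing, with $D(0+)=0$ and $D(\infty)=\infty$. Let $f$ satisfy Assumption 1 (i), including the level set condition. Then for each $z>0$ the equation*

$$\int f^{1-2/d}\,D\big(\lambda f^{2/d}\big)=z\tag{4}$$

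*has a smallest solution $\lambda(z)>0$. The function $\overline m_f(z)=\int\big[1-\psi'(\lambda(z)f^{2/d})\big]f$ is strictly increasing, with values in $(0,1)$.*

We define a probability density $w_\rho$ on $\mathcal X$ and a function $m_\rho$ as follows, where $\lambda=\lambda(v\rho^{2/d})$.

| Regime | $w_\rho$ is proportional to | $m_\rho$ |
|---|---|---|
| $\rho=\infty$ | $f^{d/(d+2)}$ | $1$ |
| $0<\rho<\infty$ | $f^{1-2/d}D(\lambda f^{2/d})$ | $1-\psi'(\lambda f^{2/d})$ |
| $\rho=0$ | $f^2$ | $0$ |

**Proposition 1.** *Let Assumption 1 hold. Then $\max_i\|h_i-c_i\|=o_p(1)$. Moreover, for all bounded continuous functions $A$ and $b$ on $\mathbb R^d$, where $A(x)$ is a symmetric matrix and $b(x)$ is a scalar:*

$$\frac TN\sum_{i=1}^N(h_i-c_i)'A(c_i)(h_i-c_i)\ \overset{p}{\to}\ \frac vd\int\operatorname{tr}(A)\,w_\rho,\tag{5}$$

$$\frac1N\sum_{i=1}^N\Big(1-\frac1{n_i}\Big)b(c_i)\ \overset{p}{\to}\ \int b\,m_\rho f.\tag{6}$$

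By (5), the within-group errors are asymptotically isotropic, and $w_\rho$ describes where they occur. By (6), $m_\rho$ is the local share of individual effects that grouping eliminates. In particular, $\widehat K/N$ tends to $1-\int m_\rho f$.

The proof does not need the shapes of the optimal groups. Instead, we let the metric and the price of a group vary with location, and compute the limit of the optimal cost. This limit depends on the metric only through its determinant. Differentiating it gives (5) and (6).

### 3.2 Estimation step

Let $\Theta$ be compact and convex with $\theta_0$ in its interior, and let the space $\mathcal A$ of individual effects be open and convex. For a function of $\theta$, $\|\cdot\|_{C^2}$ is the supremum over $\Theta$ of the norms of the function and its first two derivatives.

**Assumption 2.** *(regularity)*

*(i) With probability approaching one, the following hold with constants independent of $i$, $N$ and $T$. Each $\ell_i$ has bounded continuous derivatives of orders two to four on $\mathcal A\times\Theta$. The eigenvalues of $-\partial^2\ell_i/\partial\alpha\partial\alpha'$ are bounded below by a positive constant. For every $\theta$ and every nonempty set $G$ of individuals, $\sum_{i\in G}\ell_i(\cdot,\theta)$ has a maximizer $\widehat\alpha_G(\theta)\in\mathcal A$. We write $\widehat\alpha_i=\widehat\alpha_{\{i\}}$.*

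*(ii) There is a function $\overline\alpha(\theta,x)$ on $\Theta\times\mathbb R^d$, with bounded continuous derivatives of orders one to three, such that the quantities $\|\widehat\alpha_i-\overline\alpha(\cdot,\zeta_i)\|_{C^2}$ have maximum $o_p(1)$ and average square $O_p(1/T)$. There is a uniformly positive definite matrix $\mathcal I(\theta,x)$, bounded with bounded continuous derivatives, such that for each $\theta$:*
$$\max_i\Big\|\frac{\partial^2\ell_i(\widehat\alpha_i(\theta),\theta)}{\partial\alpha\partial\alpha'}+\mathcal I(\theta,\zeta_i)\Big\|=o_p(1).$$

*(iii) $L^{FE}(\theta)=\frac1N\sum_i\ell_i(\widehat\alpha_i(\theta),\theta)$ converges in probability, in $\|\cdot\|_{C^2}$, to a nonrandom function. This function has a unique maximum at $\theta_0$, where its Hessian $-H$ is negative definite.*

The next assumption concerns the part of the fixed-effects estimate that the moments do not predict. It plays the role of condition (iii) in BLM's Corollary 2.

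**Assumption 3.** *(residual noise) For each $\theta$, let $\nu_i(\theta)=\sqrt T\,(\widehat\alpha_i(\theta)-\overline\alpha(\theta,h_i))$. Then $\|\nu_i\|^2$ is uniformly integrable, and both $\mathbb E[\nu_i\,|\,h_i]$ and $\mathbb E[\nu_i\nu_i'\,|\,h_i]-\Sigma(\theta,h_i)$ tend to zero in $L^1$. The function $\Sigma$ is bounded with bounded continuous derivatives.*

Lemma A2 in the appendix derives Assumptions 1 (iii) and 3 from a central limit theorem in total variation.

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold, and write $\overline\alpha_x=\partial\overline\alpha/\partial x'$. Then*

$$T\big(\widehat\theta-\widehat\theta^{FE}\big)\ \overset{p}{\to}\ B(\rho)=-H^{-1}\frac{\partial\overline\Delta(\theta_0)}{\partial\theta},$$

*where*

$$\overline\Delta(\theta)=\frac{\xi V_h}{2d}\int\operatorname{tr}\big(\overline\alpha_x'\,\mathcal I\,\overline\alpha_x\big)\,w_\rho\ +\ \frac12\int\operatorname{tr}(\mathcal I\,\Sigma)\,m_\rho f.\tag{7}$$

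The first term in (7) gives the approximation bias, for which BLM provide an upper bound. The second reflects the pooling of residual noise within groups. It reduces to the term found by BLM when $m_\rho=1$.

**Example 1 (continued).** Suppose $\alpha_{i0}$ satisfies Assumption 1 (i) and $N/T$ has a finite positive limit. We verify the other assumptions in Appendix A.5, with $\overline\alpha(\theta,x)=x$, $\mathcal I=I_d$, $\Sigma=\theta^2I_d$ and $H=d$. Hence

$$B(\rho)=-\theta_0\int m_\rho f=-\theta_0\Big(1-\operatorname{plim}\frac{\widehat K}{N}\Big).\tag{8}$$

The bias need not depend on $\rho$ in every model. In a static regression with a scalar outcome and $h_i=(\overline Y_i,\overline X_i')'$, we have $\Sigma=0$ and $\overline\alpha_x=(1,-\theta')$. Theorem 1 then gives $B(\rho)=-\frac{\xi V_h}{d}H^{-1}\theta_0$ for all $\rho$, so that discretization acts as a ridge penalty.

## 4 Bias reduction and inference

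A *split-panel jackknife* is a finite combination $\widehat\theta^J=\sum_j\beta_j\widehat\theta_j$ with fixed weights summing to one. The estimator $\widehat\theta_j$ uses a prespecified fraction $a_j\in(0,1]$ of the individuals and a block of consecutive periods of relative length $s_j\in(0,1]$. The number of groups and the partition are recomputed on each subpanel. We call $a_j/s_j$ the *shape* of subpanel $j$.

Take $N$ and $T$ even. The half-panel jackknife $\widehat\theta^{H}$ equals $2\widehat\theta$ minus the average of the estimates on the two halves of the time span. We define the *quarter-panel jackknife* $\widehat\theta^{Q}$ as $2\widehat\theta$ minus the average of the four estimates obtained by halving both the individuals and the time span.

**Assumption 4.** *(subpanels) $N/T\to\kappa\in(0,\infty)$. Assumptions 1, 2 and 3 hold on every subpanel, with the same $f$, $V_h$, $\overline\alpha$, $\mathcal I$, $\Sigma$ and $H$. On subpanel $j$,*
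$$\widehat\theta^{FE}_j=\theta_0+\overline\phi_j+\frac{B^{FE}}{s_jT}+o_p\Big(\frac1T\Big),$$
*where $B^{FE}$ is a constant and $\overline\phi_j$ is the subpanel average of a mean-zero array $\phi_{it}$. The full-panel average satisfies $\sqrt{NT}\,\overline\phi\overset{d}{\to}\mathcal N(0,\Omega)$.*

This is the usual expansion of fixed-effects estimators in stationary panels (Hahn and Newey, 2004; Dhaene and Jochmans, 2015). Together with Theorem 1 it implies

$$\widehat\theta^J=\theta_0+\sum_j\beta_j\overline\phi_j+\frac{B^J}{T}+o_p\Big(\frac1T\Big),\qquad B^J=\sum_j\frac{\beta_j}{s_j}\big(B^{FE}+B(\rho_j)\big),\tag{9}$$

where $\rho_j=\infty$ if $d=1$, $\rho_j=\kappa a_j/s_j$ if $d=2$, and $\rho_j=0$ if $d\geq3$.

**Theorem 2.** *Fix $\xi>0$ and $\kappa\in(0,\infty)$.*

*(i) If Assumption 4 holds and $d\neq2$, then $\sqrt{NT}(\widehat\theta^H-\theta_0)\overset{d}{\to}\mathcal N(0,\Omega)$.*

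*(ii) Let $d=2$. A split-panel jackknife has $B^J=0$ in every model satisfying Assumption 4 if and only if*

$$\sum_{j:\ a_j/s_j=u}\frac{\beta_j}{s_j}=0\quad\text{for every }u>0.\tag{10}$$

*If (10) fails, then $B^J\neq0$ in an instance of Example 1. No jackknife with $a_j=1$ for all $j$ satisfies (10).*

*(iii) If Assumption 4 holds, then $\sqrt{NT}(\widehat\theta^Q-\theta_0)\overset{d}{\to}\mathcal N(0,\Omega)$ for every $d\geq1$.*

Since $\xi$ and $\kappa$ are fixed in part (ii), the impossibility extends to weights that depend on them. Condition (10) also excludes the two-way jackknife of Fernández-Val and Weidner (2016), which halves one dimension at a time.

For the half-panel jackknife the failure is explicit.

**Corollary 1.** *Consider Example 1 with $d=2$ and $N/T\to\kappa\in(0,\infty)$. Let $\alpha_{i0}/\sigma$ have a density $f_0$ satisfying Assumption 1 (i), where $\sigma>0$. Set $z=2\xi\kappa(1+\theta_0^2)/\sigma^2$. Then*

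$$\sqrt{NT}\big(\widehat\theta^H-\theta_0\big)\ \overset{d}{\to}\ \mathcal N\Big(2\sqrt\kappa\,\theta_0\big[\overline m_{f_0}(2z)-\overline m_{f_0}(z)\big],\ \tfrac12\Big).$$

*The mean is nonzero whenever $\theta_0\neq0$. For any $\xi$, $\kappa$ and $f_0$, the infimum over $(\theta_0,\sigma)$ of the asymptotic coverage of the usual 95% interval is zero.*

Here and below, the usual interval is $\widehat\theta^H\pm1.96\,(\widehat\Omega/NT)^{1/2}$, with $\widehat\Omega$ consistent for $\Omega$. By (8), the remaining bias in this example is to first order $2\theta_0(\widehat K-\widehat K_1)/(NT)$, where $\widehat K_1$ is the number of groups in a half panel. It matters when the number of groups is a sizable fraction of the number of individuals.

## 5 Comparison with discrete heterogeneity

With finitely many types and a known number of groups, classification has no first-order effect on estimation (Hahn and Moon, 2010). This property does not survive the default selection rule.

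**Theorem 3.** *Consider Example 1 with a scalar outcome and $N/T\to\kappa\in(0,\infty)$. Suppose $\alpha_{i0}$ has a fixed distribution with $K^*$ support points, and let $p_{\max}$ be its largest probability. Define*
$$\gamma=\frac{2\,p_{\max}\,\theta_0}{\pi(1+\theta_0^2)}.$$

*(i) If $\xi=1$, then $\Pr(\widehat K=K^*)$ and $\Pr(\widehat K=K^*+1)$ both tend to $1/2$, and*
$$\sqrt{NT}\big(\widehat\theta^H-\theta_0\big)\ \overset{d}{\to}\ Z+\sqrt\kappa\,\gamma\,S.$$
*Here $Z$ is standard normal, and $S$ is independent of $Z$ and symmetric, with $\Pr(S=0)=\frac5{12}$, $\Pr(S=1)=\frac14$ and $\Pr(S=2)=\frac1{24}$.*

*(ii) If $\xi>1$, then $\Pr(\widehat K=K^*)\to1$. Moreover, $\widehat\theta$, $\widehat\theta^H$ and $\widehat\theta^Q$ are asymptotically standard normal after centering at $\theta_0$ and scaling by $\sqrt{NT}$.*

In part (i), the usual 95% interval undercovers whenever $\theta_0\neq0$. As $\kappa$ grows, its asymptotic coverage tends to $0.95\times5/12\approx0.396$. This failure is thus most severe when individuals are numerous relative to periods.

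## 6 Conclusion

We have shown that BLM's inference result extends to their data-driven rule in dimension one and in dimensions three and higher, under our regularity conditions. It does not extend to dimension two, or to discrete types at the default threshold. Taking $\xi>1$ and using the quarter-panel jackknife gives valid inference in all the settings of Sections 4 and 5.

Our results for continuous types assume as many moments as dimensions of heterogeneity. With more moments, the data concentrate near a lower-dimensional set, and the deformation argument behind (5) does not determine the errors normal to that set. We leave that case open, as well as time-varying heterogeneity and local minima of kmeans.

## References

[1] Agrell, E., and B. Allen (2023): "On the Best Lattice Quantizers," *IEEE Transactions on Information Theory*, 69; arXiv:2202.09605.

[2] Arellano, M., and J. Hahn (2007): "Understanding Bias in Nonlinear Panel Models: Some Recent Developments," in *Advances in Economics and Econometrics, Ninth World Congress*, Cambridge University Press.

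[3] Beyhum, J., and M. Mugnier (2025): "Inference after Discretizing Time-Varying Unobserved Heterogeneity," arXiv:2412.07352.

[4] Bonhomme, S., T. Lamadon, and E. Manresa (2017): "Discretizing Unobserved Heterogeneity," working paper, April.

[5] Bonhomme, S., T. Lamadon, and E. Manresa (2022): "Discretizing Unobserved Heterogeneity," *Econometrica*, 90, 625–643; arXiv:2102.02124.

[6] Bonhomme, S., and E. Manresa (2015): "Grouped Patterns of Heterogeneity in Panel Data," *Econometrica*, 83, 1147–1184.

[7] Bucklew, J. A. (1984): "Two Results on the Asymptotic Performance of Quantizers," *IEEE Transactions on Information Theory*, 30, 341–348.

[8] Dhaene, G., and K. Jochmans (2015): "Split-Panel Jackknife Estimation of Fixed-Effect Models," *Review of Economic Studies*, 82, 991–1030.

[9] Fernández-Val, I., and M. Weidner (2016): "Individual and Time Effects in Nonlinear Panel Models with Large N, T," *Journal of Econometrics*, 192, 291–312.

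[10] Graf, S., and H. Luschgy (2000): *Foundations of Quantization for Probability Distributions*, Springer.

[11] Gray, R. M., T. Linder, and J. Li (2002): "A Lagrangian Formulation of Zador's Entropy-Constrained Quantization Theorem," *IEEE Transactions on Information Theory*, 48, 695–707.

[12] Hahn, J., and H. R. Moon (2010): "Panel Data Models with Finite Number of Multiple Equilibria," *Econometric Theory*, 26, 863–881.

[13] Hahn, J., and W. K. Newey (2004): "Jackknife and Analytical Bias Reduction for Nonlinear Panel Models," *Econometrica*, 72, 1295–1319.

[14] Higgins, A. (2026): "Jackknife Inference for Fixed Effects Models," arXiv:2602.21903.

[15] McDiarmid, C. (1989): "On the Method of Bounded Differences," in *Surveys in Combinatorics*, Cambridge University Press, 148–188.

[16] Pigini, C., A. Pionati, and F. Valentini (2025): "Grouped Fixed Effects Regularization for Binary Choice Models," arXiv:2502.06446.

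[17] Pollard, D. (1981): "Strong Consistency of K-means Clustering," *Annals of Statistics*, 9, 135–140.

[18] Steele, J. M. (1981): "Subadditive Euclidean Functionals and Nonlinear Growth in Geometric Probability," *Annals of Probability*, 9, 365–376.

[19] Zador, P. L. (1982): "Asymptotic Quantization Error of Continuous Signals and the Quantization Dimension," *IEEE Transactions on Information Theory*, 28, 139–149.

[20] Zamir, R., and M. Feder (1996): "On Lattice Quantization Noise," *IEEE Transactions on Information Theory*, 42, 1152–1159.

# APPENDIX

## A Proofs

We write $\|y\|_M^2=y'My$, use $|\cdot|$ for cardinality or volume, and let $C$ denote a generic constant. "W.p.a.1" means with probability approaching one.

We use the inequality of McDiarmid (1989) twice. If a function of independent variables changes by at most $\delta_i$ when its $i$th argument changes, then it deviates from its mean by more than $\eta$ with probability at most $2\exp(-2\eta^2/\sum_i\delta_i^2)$.

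### A.1 Proof of Lemma 1

For a finite measure $\mu$ with bounded support, a positive definite $M$, and $p>0$, let

$$F(\mu;M,p)=\inf_{\mathcal C}\Big\{\int\min_{c\in\mathcal C}\|y-c\|_M^2\,d\mu(y)+p|\mathcal C|\Big\},$$

where $\mathcal C$ is finite and nonempty. $F$ is nondecreasing and subadditive in $\mu$, and nondecreasing and concave in $p$.

Let $\mu$ be a multiple of Lebesgue measure or of a homogeneous Poisson process. For any parallelepiped $\mathcal Q$, the cube $\mathcal Q_L=[0,L)^d$ is covered by $(1+o(1))L^d/|\mathcal Q|$ translates of $\mathcal Q$. Subadditivity therefore gives

$$\lim_{L\to\infty}\frac{\mathbb EF(\mu|_{\mathcal Q_L};M,p)}{L^d}=\inf_{\mathcal Q}\frac{\mathbb EF(\mu|_{\mathcal Q};M,p)}{|\mathcal Q|},\tag{A1}$$

where the infimum is over all parallelepipeds. Hence $\psi$ exists, and it is nondecreasing and concave. Placing a center at each point shows that $0\leq\psi(p)\leq p$. It follows that $0\leq\psi'\leq1$, that $0\leq D(p)\leq p$, and that $D$ is nondecreasing.

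Taking $\mathcal Q=\mathcal Q_R$ with one center gives $\psi(p)\leq dR^2+pR^{-d}$, so $\psi(p)/p\to0$ as $p\to\infty$. On the other hand, a center lies within distance $R$ of at most $(2R+2)^d$ unit lattice cubes. If $p\geq R^2(2R+2)^d$, the cost is thus at least $R^2$ times the number of occupied unit cubes, so $\psi(p)\geq(1-e^{-1})R^2$. Hence $\psi$ is unbounded. Since $\psi(p)=p\int_p^\infty D(u)u^{-2}du$, so is $D$.

$D$ has countably many discontinuities and the level sets of $f$ are null. The left-hand side of (4) is therefore continuous in $\lambda$. It is nondecreasing from $0$ to $\infty$, so $\lambda(z)$ exists.

If $z_1<z_2$, then $D(\lambda(z_1)f^{2/d})<D(\lambda(z_2)f^{2/d})$ on a set of positive measure. On this set $\psi'$ decreases strictly between the two arguments, because $D$ is constant on any interval where $\psi'$ is. Hence $\overline m_f$ is strictly increasing on $(0,\infty)$. As it takes values in $[0,1]$, it takes values in $(0,1)$. ∎

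### A.2 A penalized kmeans problem

If $\rho>0$, set $x_i=\widetilde h_i$ and $\tau_N=\rho_N$. If $\rho=0$, set $x_i=\zeta_i$ and $\tau_N=\rho_N^{-2/(d+2)}$.

Let $M(x)$ be a symmetric matrix and $p(x)$ a scalar. Both are continuous and bounded on $\mathbb R^d$, and uniformly positive (definite). When $\rho=0$, we take $p$ constant. For a partition $P$ with centers $(c_G)_{G\in P}$, define

$$J_N(P,c;M,p)=\frac TN\sum_{G\in P}\sum_{i\in G}\|x_i-c_G\|^2_{M(x_i)}+\frac{\tau_N}N\sum_{G\in P}p(c_G)-p\,\tau_N\mathbf 1\{\rho=0\}.$$

Let $J_N^*(M,p)$ be its minimum.

**Lemma A1.** *Let Assumption 1 hold, and let $g=(\det M)^{1/d}$. Then $J_N^*(M,p)\overset{p}{\to}\mathcal F(M,p)=\int\Phi(f(x),g(x),p(x))\,dx$, where*

$$\Phi(f,g,p)=\begin{cases}C_d\,(gf)^{d/(d+2)}\,p^{2/(d+2)}&\text{if }\rho=\infty,\\[2pt] gf(\rho f)^{-2/d}\ \psi\big(p\rho(\rho f)^{2/d}/g\big)&\text{if }0<\rho<\infty,\\[2pt] -C_d'\,f^2\,p^{1+d/2}\,g^{-d/2}&\text{if }\rho=0,\end{cases}$$

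*and $C_d$, $C_d'$ are positive constants.*

**Proof when $\rho>0$.** We proceed in three steps.

*The homogeneous problem.* For a constant $f>0$, let $\mu^f$ be $f$ times Lebesgue measure if $\rho=\infty$. Otherwise, let it be $1/\rho$ times a Poisson process of intensity $\rho f$.

Linear bijections map parallelepipeds to parallelepipeds, so (A1) can be computed after a linear change of variables. The volume-preserving map $(M/g)^{1/2}$ leaves the law of $\mu^f$ unchanged and replaces $M$ by $gI$. We then dilate by $(\rho f)^{1/d}$ if $\rho<\infty$, and by $(gf/p)^{1/(d+2)}$ if $\rho=\infty$. This gives

$$L^{-d}\,\mathbb EF(\mu^f|_{\mathcal Q_L};M,p)\to\Phi(f,g,p),\tag{A2}$$

where $C_d$ is the limit in (A1) for Lebesgue measure with $M=I$ and $p=1$.

To see that $C_d>0$, choose $R$ such that a ball of radius $R$ has volume $R^{-2}$. With $K$ centers, the cost is at least $K+R^2(L^d-KR^{-2})=R^2L^d$.

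*Localization.* Let $\mu_N=\rho_N^{-1}\sum_i\delta_{\sqrt Tx_i}$. After rescaling by $\sqrt T$,

$$J_N^*=T^{-d/2}\inf_{\mathcal C}\Big\{\int\min_{c\in\mathcal C}\|y-c\|^2_{M(y/\sqrt T)}\,d\mu_N(y)+\sum_{c\in\mathcal C}p(c/\sqrt T)\Big\}.$$

Choose $r_T\to0$ such that w.p.a.1 every $x_i$ lies in the $r_T$-neighborhood $\mathcal X_T$ of $\mathcal X$. Fix an integer $L$, tile $\mathbb R^d$ by translates of $\mathcal Q_L$, and retain those that meet $\sqrt T\mathcal X_T$. For large $T$ there are at most $CT^{d/2}/L^d$ of them. Let $\sqrt Tx_{\mathcal Q}$ be the midpoint of the retained cube $\mathcal Q$, and define

$$J_{N,L}=T^{-d/2}\sum_{\mathcal Q}F\big(\mu_N|_{\mathcal Q};M(x_{\mathcal Q}),p(x_{\mathcal Q})\big).$$

In each term the centers can be taken in the closure of $\mathcal Q$, by projection. Pooling these centers, and using the uniform continuity of $M$ and $p$ on compact sets, gives w.p.a.1

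$$J_N^*\leq(1+o(1))J_{N,L}.\tag{A3}$$

Conversely, take an optimal $\mathcal C$ and $\eta\in(0,1)$. In the cube $\mathcal Q$, use the centers $\mathcal C\cap\mathcal Q$ together with an $\eta$-net of the boundary of $\mathcal Q$, of size at most $C(L/\eta)^{d-1}$. If a point of $\mathcal Q$ was assigned to a center outside $\mathcal Q$, the segment joining them meets the boundary. Its distance to a center therefore rises by at most $C\eta$. Since $(a+C\eta)^2\leq(1+\eta)a^2+2C^2\eta$, we obtain

$$J_{N,L}\leq(1+\eta+o(1))J_N^*+C\eta+C\eta^{1-d}/L.\tag{A4}$$

*Limit of the localized cost.* The functions $y\mapsto\min_c\|y-c\|_M^2$ with centers in a closed cube of side $L$ are bounded by $CL^2$ and uniformly Lipschitz on that cube. This has two consequences. First, $F$ is continuous under weak convergence of measures on the cube. Second, changing one $x_i$ changes $J_{N,L}$ by at most $CL^2/N$.

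By McDiarmid's inequality, $J_{N,L}-\mathbb EJ_{N,L}=o_p(1)$. By Assumption 1 (iii), the $x_i$ can be coupled with i.i.d. draws from $f$ so that an expected fraction $o(1)$ of them differ. In computing $\lim\mathbb EJ_{N,L}$, we may thus assume that the $x_i$ have density $f$.

Let $\mathcal Q(x)$ be the cube containing $\sqrt Tx$. If $x$ is interior to $\mathcal X$, then $\mu_N|_{\mathcal Q(x)}$, translated to $\mathcal Q_L$, converges in distribution to $\mu^{f(x)}|_{\mathcal Q_L}$. This is the Poisson limit theorem if $\rho<\infty$, and the law of large numbers if $\rho=\infty$. If $x\notin\mathcal X$, the cube $\mathcal Q(x)$ is eventually not retained. Each term of $J_{N,L}$ is at most $C+CL^2\mu_N(\mathcal Q)$, which has a bounded second moment. Writing the sum over cubes as an integral over $x$, dominated convergence gives

$$\mathbb EJ_{N,L}\to\int L^{-d}\,\mathbb EF\big(\mu^{f(x)}|_{\mathcal Q_L};M(x),p(x)\big)\,dx.$$

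The integrand is bounded uniformly in $L$, by subadditivity. By (A2), the integral tends to $\mathcal F(M,p)$ as $L\to\infty$. Letting $L\to\infty$ and then $\eta\to0$ in (A3) and (A4) completes this case.

**Proof when $\rho=0$.** Here $\tau_N\to\infty$ and $\tau_N/T=(NT)^{-2/(d+2)}\to0$. Also $\tau_N/N\to0$, since $T=O(N)$.

At an optimum, $T\|x_i-c_G\|^2_{M(x_i)}\leq p\tau_N$ for $i\in G$, since otherwise making $i$ a singleton would lower the cost. Join $i$ and $j$ by an edge when $\|x_i-x_j\|\leq R_N=C_0(\tau_N/T)^{1/2}$. For $C_0$ large, every group is a clique, so the problem separates over connected components.

A component with $n$ vertices contributes between $-p\tau_N(n-1)/N$ and $0$. A component $\{i,j\}$ with $i<j$ contributes $-(\chi_{ij}+o(\tau_N))/N$, uniformly, where

$$\chi_{ij}=\Big(p\tau_N-\tfrac T2\|x_i-x_j\|^2_{M(x_i)}\Big)_+.$$

For $C_0$ large, $\chi_{ij}=0$ unless $i$ and $j$ are joined.

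Since $NR_N^d=C_0^d/\tau_N$, the expected number of edges is $O(N/\tau_N)$. The expected number of pairs of adjacent edges is $O(N/\tau_N^2)$. Up to a constant, the number of such pairs bounds the numbers of vertices and edges in components of size three or more. Hence

$$J_N^*=-\frac1N\sum_{i<j}\chi_{ij}+o_p(1).$$

The same two counts show that the first term on the right has variance $O((\tau_N/N)^2N/\tau_N)=o(1)$. Changing variables and using $\rho_N\tau_N^{1+d/2}=1$, its mean tends to $-C_d'\,p^{1+d/2}\int f^2g^{-d/2}$, with $C_d'=\frac12\int_{\mathbb R^d}(1-\|u\|^2/2)_+\,du$. ∎

### A.3 Proof of Proposition 1

**Group radii.** Cover $\mathcal X$ by finitely many balls of radius $\eta$ with midpoints in $\mathcal X$. W.p.a.1 each contains a fraction of the types that is bounded away from zero. Since $\widehat Q(\widehat K)=o_p(1)$ and $\max_i\|h_i-\zeta_i\|=o_p(1)$, w.p.a.1 there is a kmeans center within $2\eta$ of each midpoint. At a global minimum every $h_i$ is assigned to a nearest center, so $\max_i\|h_i-c_i\|\leq4\eta$ w.p.a.1.

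**Replacing $h_i$ by $x_i$.** For a partition $P$, let $\Pi_P$ subtract group means. For a collection of vectors $y=(y_i)$, let

$$\mathcal S(P,y)=\frac TN\sum_i\|(\Pi_Py)_i\|^2,\qquad k_N(P)=\frac{\tau_N}N\big(|P|-N\mathbf 1\{\rho=0\}\big).$$

With group means as centers, $M=I$ and $p$ constant, we have $J_N=\mathcal S(P,x)+p\,k_N(P)$. We claim that, for every $C$,

$$\sup\big\{\mathcal S(P,h-x):\ \min(\mathcal S(P,h),\mathcal S(P,x))\leq C\big\}=o_p(1).\tag{A5}$$

For $\rho>0$ this follows from Assumption 1 (iii). For $\rho=0$, Assumption 1 (ii) gives $\mathcal S(P,x)=O_p(1)$ uniformly over these partitions. Lemma A1 gives $\mathcal S(P,x)+k_N(P)\geq J_N^*(I,1)=O_p(1)$. Hence, uniformly,

$$1-|P|/N=O_p(1/\tau_N)=o_p(1).\tag{A6}$$

At most $2(N-|P|)$ individuals are not singletons, and only they contribute to $\mathcal S(P,h-x)$. Uniform integrability of $T\|h_i-\zeta_i\|^2$ then gives (A5).

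**An envelope argument.** Fix a constant $p>0$. Consider any sequence $(P,c)$ with $J_N(P,c;I,p)\leq\mathcal F(I,p)+o_p(1)$. Take $A$ and $b$ as in the proposition, with $b=0$ if $\rho=0$, and let

$$\mathcal T_N=\frac TN\sum_{G\in P}\sum_{i\in G}(x_i-c_G)'A(x_i)(x_i-c_G)+\frac{\tau_N}N\sum_{G\in P}b(c_G).$$

For small $\epsilon$ of either sign, $J_N^*(I+\epsilon A,p+\epsilon b)\leq J_N(P,c;I,p)+\epsilon\mathcal T_N$. By Lemma A1,

$$\epsilon\,\mathcal T_N\geq\mathcal F(I+\epsilon A,p+\epsilon b)-\mathcal F(I,p)-o_p(1).$$

The function $\Phi(f(x),\cdot,\cdot)$ is Lipschitz near $(1,p)$, uniformly in $x$. It is differentiable at $(1,p)$ for almost every $x$. When $0<\rho<\infty$, this is because $\psi$ has countably many kinks and the level sets of $f$ are null. The derivative of $\det(I+\epsilon A)^{1/d}$ at zero is $\operatorname{tr}(A)/d$. Letting $\epsilon\to0$ from both sides, we obtain

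$$\mathcal T_N\ \overset{p}{\to}\ \int\frac{\operatorname{tr}A}{d}\,\Phi_g(f,1,p)+\int b\,\Phi_p(f,1,p),\tag{A7}$$

where subscripts denote partial derivatives.

If $\rho=\infty$, $\Phi_g$ is a positive multiple of $p^{2/(d+2)}f^{d/(d+2)}$. If $\rho=0$, it is a positive multiple of $p^{1+d/2}f^2$. Otherwise, with $\lambda=p\rho^{1+2/d}$,

$$\Phi_g=\rho^{-2/d}f^{1-2/d}D(\lambda f^{2/d}),\qquad\Phi_p=\rho f\,\psi'(\lambda f^{2/d}).\tag{A8}$$

**The selected partition nearly minimizes the penalized cost.** In all three regimes, $e(p)=\int\Phi_g(f,1,p)$ is continuous and nondecreasing from $0$ to $\infty$. Let $p^*$ be the smallest solution of $e(p)=v$. Then $\Phi_g(f,1,p^*)=v\,w_\rho$.

Take $p<p^*$, and let $P_p$ attain $J_N^*(I,p)$. By (A7) with $A=I$ and $b=0$, we have $\mathcal S(P_p,x)\overset{p}{\to}e(p)<v$. By (A5), $\mathcal S(P_p,h)$ has the same limit. The definition of $\widehat K$ then gives $\widehat K\leq|P_p|$ w.p.a.1, so

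$$k_N(\widehat P)\leq k_N(P_p)=\frac{\mathcal F(I,p)-e(p)}{p}+o_p(1).$$

Letting $p\uparrow p^*$ gives $p^*k_N(\widehat P)\leq\mathcal F(I,p^*)-v+o_p(1)$. By (1) and (A5), $\mathcal S(\widehat P,x)\leq v+o_p(1)$. Adding these inequalities shows that (A7) applies at $p^*$ to $\widehat P$, with the group means of the $x_i$ as centers.

**Conclusion.** Both $x_i$ and its group mean are within $o_p(1)$ of $c_i$, uniformly in $i$. Hence (A7) with $b=0$ and (A5) give (5).

For (6), note that $\frac1N\sum_ib(c_i)\overset{p}{\to}\int bf$, and that $\sum_ib(c_i)/n_i$ is the sum of $b$ over the centers. If $\rho>0$, (A7) with $A=0$ shows that this sum, divided by $N$, tends to $\int b\,(1-m_\rho)f$. Here we use (A8) when $\rho<\infty$, and $\tau_N\to\infty$ when $\rho=\infty$. If $\rho=0$, (6) follows from (A6). ∎

### A.4 Proof of Theorem 1

Let $\Delta(\theta)=L^{FE}(\theta)-\frac1N\sum_i\ell_i(\widehat\alpha_{G_i}(\theta),\theta)$, so that $\widehat\theta$ maximizes $L^{FE}-\Delta$. We work on the event in Assumption 2 (i), and write $\ell_i''$ for the Hessian in $\alpha$.

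**A bound on derivatives.** Let $u_i=\widehat\alpha_{G_i}-\widehat\alpha_i$. Taylor's formula and the first-order conditions give

$$\Delta=\frac1N\sum_iu_i'M_iu_i,\qquad u_i=\Big(\sum_{j\in G_i}M_j^\circ\Big)^{-1}\sum_{j\in G_i}M_j^\circ\,(\widehat\alpha_j-\widehat\alpha_i),\tag{A9}$$

where

$$M_i=-\int_0^1(1-r)\,\ell_i''(\widehat\alpha_i+ru_i,\theta)\,dr,\qquad M_i^\circ=-\int_0^1\ell_i''(\widehat\alpha_i+ru_i,\theta)\,dr.$$

By the implicit function theorem, the first two derivatives of every $\widehat\alpha_G$ are bounded by a constant. Thus $M_i$ and $M_i^\circ$ have bounded $C^2$ norms, and the matrix weights in the second part of (A9) have $C^2$ norms at most $C/n_i$. It follows that

$$\|\Delta\|_{C^2}\leq\frac CN\sum_i\|u_i\|_{C^2}^2\leq\frac CN\sum_i\|\widehat\alpha_i-\overline\alpha(\cdot,c_i)\|^2_{C^2}=O_p(1/T).\tag{A10}$$

The last step uses Assumptions 1 (ii) and 2 (ii), the Lipschitz continuity of $x\mapsto\overline\alpha(\cdot,x)$ in $C^2$, and $\widehat Q(\widehat K)=O_p(1/T)$.

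**A quadratic approximation.** Fix $\theta$ and drop it from the notation. Define $\|y\|_*^2=\frac1N\sum_i\|y_i\|^2_{\mathcal I(c_i)}$. The weights are constant within groups, so $\Pi=\Pi_{\widehat P}$ is an orthogonal projection for this norm.

Proposition 1 and Assumptions 1 (ii) and 2 (ii) give $\max_i\|\widehat\alpha_i-\overline\alpha(c_i)\|=o_p(1)$. Let $a$ be either $\widehat\alpha_{G_i}$ or the mean of the $\widehat\alpha_j$ over $G_i$. Using (A9), $a-\widehat\alpha_i=o_p(1)$ uniformly in $i$. Hence, uniformly,

$$\ell_i(\widehat\alpha_i)-\ell_i(a)=\tfrac12(1+o_p(1))\,\|\widehat\alpha_i-a\|^2_{\mathcal I(c_i)}.$$

The first choice of $a$ minimizes the group sum of the left-hand sides, and the second minimizes the group sum of the quadratic forms. Therefore

$$2T\Delta=(1+o_p(1))\,\|\varepsilon+\Pi\nu\|_*^2,\qquad\text{where }\varepsilon=\sqrt T\,\Pi\,\overline\alpha(h).\tag{A11}$$

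Expand $\overline\alpha(h_i)$ around $c_i$. The projection $\Pi$ removes the constant term and preserves the linear term. The remainder contributes $o_p(1)$ to $\|\varepsilon\|_*$, because $\max_i\|h_i-c_i\|=o_p(1)$. By (5),

$$\|\varepsilon\|_*^2\ \overset{p}{\to}\ \frac vd\int\operatorname{tr}(\overline\alpha_x'\mathcal I\overline\alpha_x)\,w_\rho.\tag{A12}$$

**The residual noise.** Through $\widehat V_h$, the number $\widehat K$ depends on more than the $h_i$. We therefore argue uniformly in $K$. For $R>0$, let

$$\widetilde\nu_i=\nu_i\mathbf 1\{\|\nu_i\|\leq R\}-\mathbb E\big[\nu_i\mathbf 1\{\|\nu_i\|\leq R\}\,\big|\,h_i\big].$$

Condition on $h_1,\dots,h_N$. The $\widetilde\nu_i$ are then independent, centered and bounded by $2R$.

Take any $K\leq N$ with $T\widehat Q(K)\leq2v$, and define $c_i$, $n_i$, $\Pi$, $\varepsilon$ and $\|\cdot\|_*$ from the optimal partition with $K$ groups. These objects are fixed by the conditioning, and $\frac1N\sum_i\|\varepsilon_i\|^2\leq C$. The conditional mean of $\|\varepsilon+\Pi\widetilde\nu\|_*^2$ is

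$$\|\varepsilon\|_*^2+\frac1N\sum_i\Big(1-\frac1{n_i}\Big)\operatorname{tr}\big[\mathcal I(c_i)\operatorname{Var}(\widetilde\nu_i\,|\,h_i)\big].\tag{A13}$$

Changing $\widetilde\nu_i$ changes $\|\varepsilon+\Pi\widetilde\nu\|_*^2$ by at most $C_R(1+\|\varepsilon_i\|)/N$. By McDiarmid's inequality, the probability of any fixed deviation from (A13) is exponentially small in $N$. A union bound over $K$ shows that the deviation is $o_p(1)$ at $K=\widehat K$.

By Assumption 3, both $\limsup\mathbb E\|\nu_i-\widetilde\nu_i\|^2$ and $\limsup\mathbb E\|\operatorname{Var}(\widetilde\nu_i\,|\,h_i)-\Sigma(h_i)\|$ tend to zero as $R\to\infty$. Since $\Pi$ is a contraction, we may replace $\widetilde\nu$ by $\nu$, and the conditional variance by $\Sigma(h_i)$ and then by $\Sigma(c_i)$. Combining (A11)–(A13) with (6) gives

$$T\Delta(\theta)\ \overset{p}{\to}\ \overline\Delta(\theta)\quad\text{for each }\theta.\tag{A14}$$

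**The estimator.** By (A10), the difference quotients of $T\Delta$ at $\theta_0$ with step $\eta$ are within $\eta\,O_p(1)$ of its partial derivatives. As $\overline\Delta$ is continuously differentiable, (A14) gives $T\,\partial\Delta(\theta_0)/\partial\theta\overset{p}{\to}\partial\overline\Delta(\theta_0)/\partial\theta$.

By (A10) and Assumption 2 (iii), $\widehat\theta$ and $\widehat\theta^{FE}$ are consistent. Their first-order conditions yield

$$-(H+o_p(1))\,T(\widehat\theta-\widehat\theta^{FE})=T\,\frac{\partial L^{FE}(\widehat\theta)}{\partial\theta}=T\,\frac{\partial\Delta(\widehat\theta)}{\partial\theta}=\frac{\partial\overline\Delta(\theta_0)}{\partial\theta}+o_p(1),$$

where the last equality uses (A10) again. ∎

### A.5 Sufficient conditions, and Example 1

**Lemma A2.** *Let Assumption 1 (i) hold. Suppose that for each $\theta$ there is a vector $\omega_i$, whose first $d$ coordinates are $\sqrt T(h_i-\zeta_i)$, such that:*

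*(a) $\|\omega_i\|^2$ is uniformly integrable, and $\nu_i(\theta)-\Lambda(\theta,\zeta_i)\,\omega_i\to0$ in $L^2$;*

*(b) for almost every $x\in\mathcal X$, the law of $\omega_i$ given $\zeta_i=x$ converges in total variation to $\mathcal N(0,\Gamma(\theta,x))$.*

*Here $\Lambda$ and $\Gamma$ are bounded with bounded continuous derivatives, and $\Gamma$ is nonsingular. Then Assumption 1 (iii) holds with $\widetilde h_i=h_i$, and Assumption 3 holds with $\Sigma=\Lambda\Gamma\Lambda'$.*

Typically $\omega_i$ stacks normalized sums of moment functions and scores. Condition (b) is then Prokhorov's local limit theorem, provided the summands are i.i.d. over time given the type, with a density and a finite nonsingular variance.

*Proof.* Let $q(x,\omega)$ be $f(x)$ times the $\mathcal N(0,\Gamma(x))$ density. By (b), the law of $(\zeta_i,\omega_i)$ converges to $q$ in total variation. The map that adds the first $d$ coordinates of $\omega/\sqrt T$ to $x$ preserves Lebesgue measure and tends to the identity. It therefore moves $q$ by $o(1)$ in $L^1$. Hence the law of $(h_i,\omega_i)$ also converges to $q$ in total variation, which gives Assumption 1 (iii).

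Let $\chi(x,\omega)$ be an entry of $\Lambda(x)\omega$ or of $\Lambda(x)\omega\omega'\Lambda(x)'-\Sigma(x)$. Then

$$\mathbb E\big|\mathbb E[\chi(h_i,\omega_i)\,|\,h_i]\big|=\sup_{|b|\leq1}\mathbb E\big[b(h_i)\chi(h_i,\omega_i)\big].$$

Each expectation on the right is zero under $q$. The supremum thus tends to zero, by convergence in total variation and uniform integrability. Since $\nu_i-\Lambda(h_i)\omega_i\to0$ in $L^2$, Assumption 3 follows. ∎

**Example 1.** Let $N/T\to\kappa\in(0,\infty)$, take $\mathcal A=\mathbb R^d$, and let $\Theta$ be a compact interval with $\theta_0$ in its interior. Each $\ell_i$ is quadratic, and

$$\widehat\alpha_i(\theta)=\overline Y_i-\theta\overline X_i=\alpha_{i0}+(\theta_0-\theta)\overline X_i+\overline U_i.$$

Gaussian tail bounds give Assumptions 1 (ii) and 2, with $V_h=d(1+\theta_0^2)$, $\overline\alpha(\theta,x)=x$ and $\mathcal I=I_d$. The limit of $L^{FE}$ is $-\frac d2[1+(\theta-\theta_0)^2]$, so $H=d$.

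We have $\nu_i(\theta)=-\theta\sqrt T\,\overline X_i$. Lemma A2 applies with $\omega_i=\sqrt T(\theta_0\overline X_i+\overline U_i,\ \overline X_i)$, which is exactly normal, and gives $\Sigma=\theta^2I_d$. Finally, $T\sum_i\overline X_i'\overline U_i=O_p(\sqrt N)$. Hence the within estimator satisfies Assumption 4 with $\phi_{it}=X_{it}'U_{it}/d$, $B^{FE}=0$ and $\Omega=1/d$.

### A.6 Proofs of Theorem 2 and Corollary 1

**Parts (i) and (iii), and sufficiency in (ii).** For both $\widehat\theta^H$ and $\widehat\theta^Q$, we have $\sum_j\beta_j\overline\phi_j=\overline\phi$ and $\sum_j\beta_j/s_j=0$. If $d\neq2$, all the $\rho_j$ in (9) are equal. For $\widehat\theta^Q$ they are also equal when $d=2$. In these cases $B^J=0$, which proves (i) and (iii).

When $d=2$, let $\overline\beta(u)$ denote the left-hand side of (10). Then $B^J=\sum_u\overline\beta(u)\,(B^{FE}+B(\kappa u))$, which vanishes under (10).

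**Necessity in (ii).** Consider the model of Corollary 1 with $\theta_0\neq0$. An admissible density is $f_0(x)=\frac12+x_1$ on $[0,1]^2$. Since $f(x)=\sigma^{-2}f_0(x/\sigma)$, a change of variables in (4) gives $\overline m_f(\cdot)=\overline m_{f_0}(\cdot/\sigma^2)$. By (8) and (9),

$$B^J=-\theta_0\sum_u\overline\beta(u)\,\overline m_{f_0}(zu),\qquad z=v\kappa/\sigma^2.\tag{A15}$$

Suppose this vanishes for all $\sigma>0$, hence for all $z>0$. By Lemma 1, the distributional derivative of $y\mapsto\overline m_{f_0}(e^y)$ is a finite, nonzero, nonnegative measure. Its Fourier transform is therefore nonzero near the origin.

Differentiating (A15) in $y=\ln z$ and taking Fourier transforms shows that $\sum_u\overline\beta(u)\,e^{\mathrm ir\ln u}=0$ for all real $r$ near zero. Distinct exponentials are linearly independent on any interval, so $\overline\beta(u)=0$ for every $u$.

If all $a_j=1$, then (10) says that the weights attached to each value of $s_j$ sum to zero. This contradicts $\sum_j\beta_j=1$. ∎

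**Corollary 1.** For the half-panel jackknife, $\overline\beta(1)=2$ and $\overline\beta(2)=-2$. The limit follows from (9) and (A15), with $v=2\xi(1+\theta_0^2)$. Its mean is nonzero when $\theta_0\neq0$ because $\overline m_{f_0}$ is strictly increasing. Taking $\sigma^2=1+\theta_0^2$ and $\theta_0\to\infty$ keeps $z$ fixed and makes the mean diverge, so the asymptotic coverage tends to zero. ∎

### A.7 Proof of Theorem 3

Let $y_i=\sqrt T(h_i-\alpha_{i0})$. These variables are i.i.d. $\mathcal N(0,V_h)$, with $V_h=1+\theta_0^2$, and independent of the types.

**The partitions.** If $K<K^*$, some support point is at distance bounded away from zero from all centers. Hence $\widehat Q(K)$ is bounded away from zero w.p.a.1.

If $K\in\{K^*,K^*+1\}$, then $\widehat Q(K)=O_p(1/T)$, so each support point has a center within $o_p(1)$. As in Appendix A.3, every individual is then within $o_p(1)$ of its center, uniformly. Thus w.p.a.1 no group mixes types. With $K^*$ groups the partition is the true one, and with $K^*+1$ groups one type is split in two.

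For a distribution with finite variance whose optimal sets of one and two centers are unique, the sample two-means centers and objective converge to their population values (Pollard, 1981). For $\mathcal N(0,V_h)$ the unique optimal pair is $\pm(2V_h/\pi)^{1/2}$ (Graf and Luschgy, 2000, Section 5). So the optimal split of a type occurs at a threshold $y=o_p(1)$. It lowers $T\widehat Q$ by $2V_h/\pi$ times the probability of the type, up to $o_p(1)$. W.p.a.1 the type that is split therefore has probability $p_{\max}$, and

$$T\widehat Q(K^*)=\frac1N\sum_iy_i^2+O_p\Big(\frac1N\Big),\qquad T\widehat Q(K^*+1)=V_h\Big(1-\frac{2p_{\max}}\pi\Big)+o_p(1).$$

Moreover, $\widehat V_h=V_h+O_p(1/T)=V_h+o_p(N^{-1/2})$. Hence, w.p.a.1, $\widehat K=K^*$ if $\xi>1$, while if $\xi=1$,

$$\widehat K=K^*+\mathbf 1\{W_0>0\},\qquad W_0=\frac1{\sqrt{2N}}\sum_i\Big(\frac{y_i^2}{V_h}-1\Big).$$

Since $W_0$ is asymptotically standard normal, the claims about $\widehat K$ follow.

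**The estimator.** When no group mixes types,

$$\widehat\theta-\theta_0=\frac{\sum_{i,t}X_{it}U_{it}-T\sum_G|G|\,\overline X_G\overline U_G}{NT\,(1+o_p(1))},$$

where $\overline X_G$ and $\overline U_G$ are group means. An unsplit type contributes $O_p(1)$ to the second term in the numerator.

For the split type, we use $\mathbb E[\sqrt T\,\overline X_i\,|\,y_i]=\theta_0y_i/V_h$ and $\mathbb E[\sqrt T\,\overline U_i\,|\,y_i]=y_i/V_h$. By the uniform law of large numbers over half-lines, $T\overline X_G\overline U_G\overset{p}{\to}2\theta_0/(\pi V_h)$ in both of its groups. Hence

$$\widehat\theta=\theta_0+\frac1{NT}\sum_{i,t}X_{it}U_{it}-\frac\gamma T\,\mathbf 1\{\widehat K=K^*+1\}+o_p\Big(\frac1T\Big).\tag{A16}$$

The same expansion holds on each subpanel. This proves (ii).

**The jackknife.** Let $\xi=1$, let $W_1$ and $W_2$ be the analogs of $W_0$ on the two half panels, and let $I_j=\mathbf 1\{W_j>0\}$. By (A16),

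$$\sqrt{NT}(\widehat\theta^H-\theta_0)=\frac1{\sqrt{NT}}\sum_{i,t}X_{it}U_{it}+\sqrt\kappa\,\gamma\,(I_1+I_2-2I_0)+o_p(1).$$

The first term is asymptotically standard normal. Subtracting individual half-panel means from $X_{it}$ and $U_{it}$ changes it by $O_p(T^{-1/2})$ and makes it independent of $(W_0,W_1,W_2)$.

Each $y_i$ is the sum of its two independent half-panel analogs divided by $\sqrt2$. Thus $(W_0,W_1,W_2)$ is asymptotically centered normal, with correlations $r_{01}=r_{02}=\frac12$ and $r_{12}=0$. The trivariate normal orthant formula gives

$$\Pr(W_0>0,\ W_1>0,\ W_2>0)\to\frac18+\frac{\arcsin r_{01}+\arcsin r_{02}+\arcsin r_{12}}{4\pi}=\frac5{24}.$$

The limit $S$ of $I_1+I_2-2I_0$ is symmetric. It equals zero when the three indicators agree, which has probability $5/12$. It equals $\pm1$ when $I_1\neq I_2$, which has probability $1/2$. The remaining probability $1/12$ is shared by the values $\pm2$. This proves (i). ∎
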